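# When ADMM Never Identifies the Active Set: A Classification of Mixed-Norm Penalties and Failure for Typical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which penalties $\sum_j\|K_jw\|$ the zeros of the split variable in ADMM reveal the model subspace of a penalized least-squares problem in finite time. For an injective design, this happens for almost every response and every starting point if and only if no block of two or more rows takes part in a linear dependence among the rows of $K$. Otherwise, in particular for isotropic TV, TV-L1 and Sparse Variation, every choice of the penalty and relaxation parameters has an open set of responses and starting points on which the model is wrong at every late iteration. For isotropic TV and Sparse Variation, failure occurs on almost every regularization path: for an injective design, almost every response and almost every starting point, standard ADMM fails on an interval of regularization parameters beginning at $\lambda_{\max}$. A weaker version holds for almost every wide design. For TV denoising from the zero start, we exhibit an open set of images whose solution is constant while the iterates show a contour forever.

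***Index Terms*—** ADMM, activity identification, total variation, degeneracy, structured sparsity

## 1 Introduction

ADMM [1, 2] is a standard solver for the problem

$$\underset{w\in\mathbb R^p}{\text{minimize}}\ F(w):=\tfrac12\|Xw-y\|^2+\lambda\Omega(Kw),\qquad \Omega(z):=\sum_{j\in[d]}\|z_j\|. \tag{1}$$

Here $X\in\mathbb R^{N\times p}$, $\lambda>0$, and $K\in\mathbb R^{q\times p}$ stacks nonzero blocks $K_j$ of $c_j$ rows each. The algorithm updates a copy $z$ of $Kw$ by soft-thresholding, which produces exact zeros. Much of its local theory rests on these zeros eventually being the right ones.

Dohmatob, Eickenberg, Thirion and Varoquaux [3] developed such a theory for (1), aimed at isotropic penalties. Their proof of identification requires that no block of the *limit* sit exactly on the threshold. If the rows of $K$ are dependent, the multiplier need not be unique. The requirement then concerns the multiplier that the algorithm selects, and it does not follow from genericity of the data.

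We decide when identification holds for generic data. Theorem 1 classifies all operators $K$ for injective designs, and the isotropic penalties that motivated [3] fall on the failing side. For two of them, it also proves failure on part of almost every regularization path, from almost every start. Theorem 2 treats the zero start for TV denoising.

### 1.1 Notation and terminology

For $A\subseteq[d]:=\{1,\dots,d\}$, the matrix $K_A$ stacks the blocks indexed by $A$. We write $\operatorname{supp}z:=\{j:z_j\neq0\}$, and $\mathbb B(s,t)$ for an open euclidean ball. The *model subspace* of $z\in\mathbb R^q$ is

$$M(z):=\{w: K_jw=0\text{ whenever }z_j=0\}.$$

For TV, it consists of the images that are constant on the regions delineated by $z$.

The *data* are the pair $(y,\lambda)$. If (1) has a unique solution $w^*$, we put $z^*:=Kw^*$ and $M^*:=M(z^*)$, and call $S:=\operatorname{supp}z^*$ the *support* of the data. A run of ADMM **identifies the model** if $M(z^{(n)})=M^*$ for all large $n$. It **misses the model** if $M(z^{(n)})\supsetneq M^*$ for all large $n$. In the second case the support of $z^{(n)}$ is also wrong for all large $n$.

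### 1.2 The ADMM iterates

Fix $\rho>0$ and a relaxation parameter $\alpha\in(0,2)$. Put $\kappa:=\lambda/\rho$, $H:=X^TX/\rho$ and $h:=X^Ty/\rho$. For $s\in\mathbb R^q$, let $u_j$ be the projection of $s_j$ onto the closed ball of radius $\kappa$, and set

$$z:=s-u,\quad w:=(K^TK+H)^{-1}\big(K^T(z-u)+h\big),\quad f:=Kw-z,\quad T(s):=s+\alpha f. \tag{2}$$

The *residual* is $r(s):=\|f(s)\|$. A *run* is a sequence $s^{(n+1)}=T(s^{(n)})$.

Standard ADMM, as in [3], is the case $\alpha=1$. Its first iteration sends an arbitrary pair $(z,u)$ to a point $s$ by an affine surjection. Statements about open sets or almost all $s^{(0)}$ therefore transfer to initial pairs.

**Assumption.** Throughout, $\ker X\cap\ker K=\{0\}$.

### 1.3 Examples

The Lasso and Group-Lasso have $K=\mathrm{Id}$. Anisotropic TV and the Fused-Lasso have all $c_j=1$.

On a rectangular grid of dimension at least two, let $\nabla_jw$ collect the forward differences at pixel $j$, with differences that leave the grid set to zero. Let $0<\beta<1$.

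- *Isotropic TV* has $K_j=\nabla_j$, with the zero block of the last pixel omitted.
- *TV-L1* [4] has these blocks times $1-\beta$, together with the scalar blocks $\beta w_j$.
- *Sparse Variation* [5] has $K_jw=(\beta w_j,(1-\beta)\nabla_jw)$.

In all three, the circulation around a unit square lies in $\ker K^T$ and is nonzero on a block with $c_j\ge2$.

We say that $K$ has **property (P)** if all $c_j\ge2$ and a basis of $\operatorname{Im}K^T$ can be formed by taking one vector from each $\operatorname{Im}K_j^T$. Isotropic TV has (P), since one forward edge per block gives a spanning tree. Sparse Variation has (P) through the rows $\beta w_j$.

## 2 Our contributions

### 2.1 Preliminaries

Let $\mathrm{Fix}$ be the set of fixed-points of $T$, and write $\|w\|_H^2:=\langle w,Hw\rangle$.

**Lemma 2.1.** *At every $s$,*

$$Kw=z+f,\qquad Hw+K^T(u+f)=h. \tag{3}$$

*If $\Delta$ denotes differences between two points, then $\langle\Delta z_j,\Delta u_j\rangle\ge0$ and*

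$$-\langle\Delta f,\Delta s\rangle=\|\Delta f\|^2+\langle\Delta z,\Delta u\rangle+\|\Delta w\|_H^2, \tag{4}$$

$$\|\Delta T\|^2\le\|\Delta s\|^2-\alpha(2-\alpha)\|\Delta f\|^2-2\alpha\|\Delta w\|_H^2. \tag{5}$$

*In particular, $z$, $f$ and $T$ are 1-Lipschitz. The set $\mathrm{Fix}$ is nonempty and consists of the points $Kw+u$ with $u\in\kappa\,\partial\Omega(Kw)$ and $Hw+K^Tu=h$. Every run converges to a fixed-point.*

*Proof.* Equation (3) rearranges (2), and the sign condition is firm nonexpansiveness of a projection. To get (4), pair $H\Delta w+K^T(\Delta u+\Delta f)=0$ with $\Delta w$ and substitute $K\Delta w=\Delta z+\Delta f$. Expanding $\|\Delta s+\alpha\Delta f\|^2$ gives (5).

With $f=0$, (3) is the optimality condition of (1), which is solvable because $F$ is finite and coercive. By (5), distances to fixed-points do not increase along a run, and the residuals tend to zero. Any cluster point is therefore fixed and is the limit. □

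**Lemma 2.2.** *Let $(y_i,\lambda_i)\to(y,\lambda)$, where all these data have unique solutions.*

*(a) Any sequence $s_i\in\mathrm{Fix}_i$ is bounded, and its cluster points lie in $\mathrm{Fix}$.*

*(b) If all the data have the same support as $(y,\lambda)$, then $\operatorname{dist}(\cdot,\mathrm{Fix}_i)\to\operatorname{dist}(\cdot,\mathrm{Fix})$.*

*Proof.* At a fixed-point, $\|u_j\|\le\kappa$ and $\lambda\Omega(z)\le F(0)$. Continuity of $f$ gives (a).

For (b), it remains to approximate each point of $\mathrm{Fix}$ from $\mathrm{Fix}_i$. Let $L$ be the set of blocks with $\|s_j\|<\kappa$ for some $s\in\mathrm{Fix}$. As $\mathrm{Fix}$ is convex and balls are strictly convex, all fixed-points agree outside $L$. Those $\hat s$ with $\|\hat s_j\|<\kappa$ for all $j\in L$ are dense in $\mathrm{Fix}$.

Take such an $\hat s$. By (a), there are $s_i\in\mathrm{Fix}_i$ and $s_i'\in\mathrm{Fix}$ with $s_i-s_i'\to0$. The vector $\hat s-s_i'$ lies in $\ker K^T$ and is supported in $L$, which is disjoint from $S$. Hence $s_i+\hat s-s_i'\in\mathrm{Fix}_i$ for large $i$, and it tends to $\hat s$. □

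**Breakpoints.** Suppose the solution is unique. For the multiplier $u$ of any fixed-point,

$$F'(w^*;e)=\rho\sum_{j\notin S}\big(\kappa\|K_je\|-\langle u_j,K_je\rangle\big).$$

Call $e\notin M^*$ a *splitting direction* if $F'(w^*;e)=0$. Put

$$J:=\operatorname{supp}(Ke)\setminus S,\qquad I:=[d]\setminus(S\cup J),\qquad k:=\dim\ker K_I-\dim M^*.$$

The condition $F'(w^*;e)=0$ says that one fixed-point, and equivalently every fixed-point, satisfies

$$s_j=\kappa K_je/\|K_je\|\qquad(j\in J). \tag{6}$$

We call $\lambda$ a *breakpoint* of $y$ if a splitting direction exists. The breakpoint is *curved* if the direction can be chosen with

$$\sum_{j\in J}(c_j-1)\ge k.$$

For isotropic TV, $k$ counts the additional flat regions, so a direction that splits one region in two always qualifies.

Let $\bar w$ be the least-squares fit within $\ker K$. Put $v:=X^T(y-X\bar w)\in\operatorname{Im}K^T$ and

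$$\lambda_{\max}:=\max\{\langle v,e\rangle:\Omega(Ke)\le1\}.$$

Then $\bar w$ solves (1) exactly when $\lambda\ge\lambda_{\max}$.

**Lemma 2.3.** *Let $X$ be injective. Every $\lambda$ at which the support is not locally constant is a breakpoint. If $K$ has (P) and $v\ne0$, then $\lambda_{\max}$ is a curved breakpoint.*

*Proof.* Supports at nearby values contain $S$, by Lemma 2.2(a). Suppose the inclusion is strict along $\lambda_i\to\lambda$, and let $e_i$ be the normalized projection of $w_i^*$ onto $(M^*)^\perp$. The corresponding multipliers satisfy $\langle u_{i,j},K_je_i\rangle=\kappa_i\|K_je_i\|$ for $j\notin S$. Any cluster point of $(e_i)$ is thus a splitting direction.

At $\lambda_{\max}$, a maximizer $e$ in the definition is a splitting direction, with $S=\emptyset$. Property (P) gives $\operatorname{rank}K=d$ and $\operatorname{rank}K_I\ge|I|$. So $k\le|J|\le\sum_{j\in J}(c_j-1)$. □

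**Slip directions.** For a fixed-point $s^\circ$, let $B(s^\circ):=\{j:\|s_j^\circ\|=\kappa\}$. We call $s^\circ$ *nondegenerate* if this set is empty. Given a splitting direction, a *slip direction* at $s^\circ$ is a vector $\xi$ with

$$K^T\xi=0,\qquad \xi_S=0,\qquad \xi_J\ne0,\qquad \xi_j\perp s_j^\circ\quad(j\in B(s^\circ)).$$

The derivative $D(\sigma)$ of soft-thresholding is zero for $\|\sigma\|<\kappa$. For $\|\sigma\|>\kappa$ it is the symmetric matrix $(1-\kappa/\|\sigma\|)\mathrm{Id}+\kappa\sigma\sigma^T/\|\sigma\|^3$. If $\|\sigma_0\|=\kappa_0$, then for $(\sigma,\kappa)$ near $(\sigma_0,\kappa_0)$,

$$\|D(\sigma)g\|\le C\big(\|\sigma-\sigma_0\|+|\kappa-\kappa_0|\big)\|g\|\qquad(g\perp\sigma_0). \tag{7}$$

This bound can be integrated along segments, which meet a sphere at most twice.

**Lemma 2.4.** *Let $\xi$ be a slip direction at $s^\circ$. For $s$ near $s^\circ$ and small $t>0$,*

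$$\|f(s+t\xi)-f(s)\|\le Ct\,(\|s-s^\circ\|+t). \tag{8}$$

*For every $\theta>0$ there is $\gamma>0$ such that $r<\theta\operatorname{dist}(\cdot,\mathrm{Fix})$ on $\mathbb B(s^\circ+t\xi,\gamma t)$ for all small $t>0$.*

*Proof.* The vector $w$ depends on $s$ through $K^T(2z-s)$, and $K^T\xi=0$. So $\|\Delta f\|\le C\|\Delta z\|$. Only blocks in $B(s^\circ)$ contribute to $\Delta z$, and (7) gives (8).

On the stated ball, $r\le Ct^2+\gamma t$. By (6), the distance to $\mathrm{Fix}$ is at least $(\|\xi_J\|-\gamma)t$. Take $\gamma$ small. □

### 2.2 Behavior of ADMM around degenerate fixed-points

For a fixed-point $s^\circ$ and $A\subseteq B(s^\circ)$, define

$$V_A:=\{g: g_j\in\mathbb Rs_j^\circ\text{ for }j\in A,\ \ g_j=0\text{ for }j\notin S\cup A\}.$$

Let $W(s^\circ):=\{w:Kw\in V_{B(s^\circ)}\}$, a subspace containing $M^*$.

**Theorem 1.**

*(a)* ***Trapping.*** *Fix $\rho$ and $\alpha$. Let $(y_0,\lambda_0)$ have a unique solution and a fixed-point $s^\circ$ such that $X$ is injective on $W(s^\circ)$. There is $\theta>0$ such that the following holds for all small $\epsilon>0$. If $(y,\lambda)$ has a unique solution with the same support, and*

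$$|\lambda-\lambda_0|<\epsilon,\quad \operatorname{dist}(s^\circ,\mathrm{Fix})<\epsilon,\quad \|s-s^\circ\|<\epsilon,\quad r(s)<\theta\operatorname{dist}(s,\mathrm{Fix}), \tag{9}$$

*then the run from $s$ stays in $\mathbb B(s^\circ,3\epsilon)$ and misses the model. Here $r$, $\mathrm{Fix}$ and the run refer to $(y,\lambda)$.*

*(b)* ***Classification.*** *Let $X$ be injective and fix $\lambda$.*

1. *Suppose every vector of $\ker K^T$ vanishes on all blocks with $c_j\ge2$. For almost every $y$, every run identifies the model, whatever $\rho$, $\alpha$ and $s^{(0)}$ are. If $K$ is surjective, then also $\operatorname{supp}z^{(n)}=S$ for large $n$.*
2. *Otherwise, for every $\rho$ and $\alpha$ there is a nonempty open set of pairs $(y,s^{(0)})$ whose runs miss the model, although each of these problems has a nondegenerate fixed-point.*

*(c)* ***Failure for typical data.*** *Let $K$ have (P). Say that a start is* caught at $\lambda_0$ *if its run misses the model for every $\lambda$ that is sufficiently close to $\lambda_0$ and gives the same support.*

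1. *Let $X$ be injective and $\alpha=1$. For almost every $y$, every curved breakpoint $\lambda_0$ of $y$ and every $\rho$, almost every start is caught at $\lambda_0$. In particular, its run misses the model for all $\lambda$ in some interval $[\lambda_{\max},\lambda_{\max}+\delta)$.*
2. *Let $N>\dim\ker K$, with $N<p$ allowed. For almost every $(X,y)$ and all $\rho$ and $\alpha$, a nonempty open set of starts is caught at $\lambda_{\max}$. If $\alpha<1$, almost every start is.*

Under (c1), if the start is drawn from any density, the probability of identification tends to zero as $\lambda\downarrow\lambda_{\max}$. Yet nondegenerate fixed-points exist for every $\lambda>\lambda_{\max}$.

**Proof of Theorem 1.**

***Part (a).*** Choose $s^*\in\mathrm{Fix}$ within $\epsilon$ of $s^\circ$. By (5), the run stays in $\mathbb B(s^\circ,3\epsilon)$. For small $\epsilon$, throughout this ball $z_j=0$ for $j\notin S\cup B(s^\circ)$, and $\|z_j\|$ is bounded below for $j\in S$. Thus $M(z)\supseteq M^*$. Since $u_j=\kappa z_j/\|z_j\|$ on $S$, any two points of the ball satisfy

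$$\|\Delta u_S\|\le C\|\Delta z_S\|. \tag{10}$$

All constants in this part are independent of $\epsilon$, the data and the iterate. Put $\zeta:=\|z-z^*\|$.

*Step 1: the residual contracts unless it is much smaller than $\zeta$.* Let a subscript $+$ denote the next iterate and $\Delta$ the increment. Then $\Delta s=\alpha f$ and $\Delta T=\alpha f_+$, so $r_+\le r$. Put

$$\omega:=\sqrt{r^2-r_+^2}+\epsilon r.$$

By (5), $\|\Delta f\|+\|X\Delta w\|\le C\omega$. By (7) and the symmetry of $D$, the vector $\Delta z$ is within $C\epsilon r$ of $V_{B(s^\circ)}$. The map $a\mapsto\|Xa\|+\operatorname{dist}(Ka,V_{B(s^\circ)})$ is a norm by hypothesis, and $K\Delta w=\Delta z+\Delta f$. Hence $\|\Delta w\|\le C\omega$.

Now (3) bounds $\Delta z$ and $K^T\Delta u$ by $C\omega$. As $\alpha f=\Delta z+\Delta u$, we get

$$\|\Delta z\|+\|K^Tf\|\le C\omega. \tag{11}$$

Let $A\subseteq B(s^\circ)$ be the set of blocks outside $S$ on which both $z$ and $z_+$ are nonzero. For $j\in A$, the identity $\|s_j\|=\kappa+\|z_j\|$ holds at both iterates, so

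$$\left|\Big\langle\Delta s_j,\frac{s_j+s_{+,j}}{\|s_j\|+\|s_{+,j}\|}\Big\rangle\right|=\big|\|s_{+,j}\|-\|s_j\|\big|\le\|\Delta z_j\|.$$

The fraction is within $C\epsilon$ of $s_j^\circ/\|s_j^\circ\|$. Using (10) for the blocks in $S$, we conclude that

$$\|P_{V_A}f\|\le C\omega, \tag{12}$$

where $P_{V_A}$ is the orthogonal projector.

For $j\in A$, the vector $z_j$ is parallel to $s_j$, so it lies within $C\epsilon\|z_j\|$ of $\mathbb Rs_j^\circ$. For $j\notin S\cup A$, one of $z_j$ and $z_{+,j}$ vanishes, so $\|z_j\|\le\|\Delta z_j\|$. Thus $z-z^*$ is within $C(\omega+\epsilon\zeta)$ of $V_A$. Since $f+z-z^*=K(w-w^*)$,

$$\operatorname{dist}(f,V_A+\operatorname{Im}K)\le C(\omega+\epsilon\zeta). \tag{13}$$

A vector of $V_A+\operatorname{Im}K$ that is orthogonal to both summands is zero. So

$$g\mapsto\|K^Tg\|+\|P_{V_A}g\|+\operatorname{dist}(g,V_A+\operatorname{Im}K)$$

is a norm. There are finitely many sets $A$, and (11)–(13) give $r\le C(\omega+\epsilon\zeta)$. For small $\epsilon$ we absorb the term $\epsilon r$ and obtain, with $C_1\ge1$,

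$$r\le C_1\sqrt{r^2-r_+^2}+C_1\epsilon\zeta.$$

Let $\tau:=(1-1/(4C_1^2))^{1/2}$. Distinguishing whether $r>2C_1\epsilon\zeta$, we find

$$r_+\le\max(\tau r,\ 2C_1\epsilon\zeta). \tag{14}$$

*Step 2: if $M(z)=M^*$, then $\zeta\le C_2r$.* On the zero blocks of $z$ we have $K_jw=f_j$. So $w$ is within $Cr$ of $M(z)=M^*$. Write $w-w^*=a+O(r)$ with $a\in M^*$, so that $z-z^*=Ka+O(r)$.

Pair $H(w-w^*)+K^T(u-u^*+f)=0$ with $a$. Since $Ka$ is supported in $S$,

$$\|a\|_H^2\le Cr\|a\|-\sum_{j\in S}\langle K_ja,u_j-u_j^*\rangle\le Cr(\|a\|+\zeta).$$

The last inequality uses $\langle z_j-z_j^*,u_j-u_j^*\rangle\ge0$ and (10). Now $X$ is injective on $M^*$, and $\zeta\le C(\|a\|+r)$. Hence $\|a\|\le Cr$, and the claim follows.

*Step 3: an invariant region.* Fix $0<\eta<\min\{(1-\tau)/2,\ 1/C_2\}$, and take $\epsilon$ so small that $2C_1\epsilon\le\tau\eta$. Suppose an iterate satisfies

$$\zeta>0,\qquad r\le\eta\zeta. \tag{15}$$

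Then $r_+\le\tau\eta\zeta$ by (14), while $\zeta_+\ge\zeta-2r\ge\tau\zeta$. So (15) holds at all later iterates. By Step 2, none of them has $M(z)=M^*$, and the run misses the model.

If (15) never holds, then $r\ge\eta\zeta$ throughout, and (14) gives $r_+\le\tau r$. The length of the run is then at most $2r(s)/(1-\tau)$. This contradicts (9) for $\theta:=(1-\tau)/2$, which proves (a).

Lemma 2.2(b) and continuity give a consequence that we use repeatedly.

**(O)** If some iterate of a run satisfies (9), then so does the same iterate of every run with sufficiently close start and data, provided these data have a unique solution with the same support.

***Part (b1).*** Consider a fixed-point with support $S$. Put $B:=B(s)$, $L:=[d]\setminus(S\cup B)$ and $\nu:=u/\kappa$. Then

$$X^Ty=X^TXw^*+\lambda\sum_{j\in S}K_j^T\frac{K_jw^*}{\|K_jw^*\|}+\lambda K_B^T\nu_B+\lambda K_L^T\nu_L.$$

Here $w^*$ lies in an open subset of $\ker K_{B\cup L}$, the $\nu_j$ with $j\in B$ lie on unit spheres, and the last term lies in $\operatorname{Im}K_L^T$.

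A smooth image of a manifold of dimension less than $p$ is null in $\mathbb R^p$, and $X^T$ is surjective. So for $y$ outside a null set independent of $\rho$ and $\alpha$, every fixed-point satisfies

$$\operatorname{rank}K_{B\cup L}\le\operatorname{rank}K_L+\sum_{j\in B}(c_j-1).$$

Split $B$ into its scalar blocks $B_1$ and the rest $B_2$. The hypothesis gives

$$\operatorname{rank}K_{B\cup L}=\operatorname{rank}K_{B_1\cup L}+\sum_{j\in B_2}c_j.$$

Hence $B_2=\emptyset$ and $\ker K_L=\ker K_{B\cup L}=M^*$.

Apply this to the limit of a run. For large $n$, the set of zero blocks of $z^{(n)}$ lies between $L$ and $B\cup L$, so $M(z^{(n)})=M^*$. If $K$ is surjective, the equality of kernels forces $B=\emptyset$.

***Part (b2).*** Fix $j$ with $c_j\ge2$ such that some vector of $\ker K^T$ is nonzero on block $j$. Choose such a vector $\xi$ with the fewest nonzero blocks. Put

$$E:=\operatorname{span}\{K_i^T\xi_i:i\ne j\},$$

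which also contains $K_j^T\xi_j$.

We claim that $\operatorname{Im}K_j^T\not\subseteq E$. If $\operatorname{supp}\xi=\{j\}$, this holds because $K_j\neq0$. Otherwise, suppose the inclusion holds and take $\xi_j'\notin\mathbb R\xi_j$. It extends to some $\xi'\in\ker K^T$ with $\xi_i'\in\mathbb R\xi_i$ for all $i\ne j$. Subtracting a multiple of $\xi$ cancels a block $i\ne j$ of $\operatorname{supp}\xi$ and leaves block $j$ nonzero. This contradicts minimality.

So there is $e\perp E$ with $K_je\ne0$, and $\xi_i\perp K_ie$ for every $i$. Define $s^\circ$ by (6) on $J=\operatorname{supp}Ke$ and by zero elsewhere. Choose $y_0$ with $X^Ty_0=\rho K^Ts^\circ$. Then $s^\circ$ is a fixed-point with $w^*=0$, the vector $e$ is a splitting direction, and $\xi$ is a slip direction. By Lemma 2.4, some point satisfies (9) for the data $(y_0,\lambda)$.

Consider

$$\mathcal O:=\{y: X^Ty=X^TXw+\lambda K^T\nu\text{ for some }w\in\ker K\text{ and }\max_i\|\nu_i\|<1\}.$$

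This set is open, because $X^TX\ker K+\operatorname{Im}K^T=\mathbb R^p$. Each $y\in\mathcal O$ has empty support and a nondegenerate fixed-point. If $y$ has empty support, then $(1-\delta)y\in\mathcal O$ for $0<\delta<1$. Thus $y_0$ lies in the closure of $\mathcal O$, and (O) gives the required open set.

***Part (c1).***

*Step 1: for almost every $y$, every fixed-point at a curved breakpoint has a slip direction.* Fix a partition $[d]=S\cup J\cup I$ with $J\ne\emptyset$, and a set $B\subseteq I$. Consider the smooth map

$$\Psi(\lambda,w,e,\nu_I):=X^TXw+\lambda\Big(\sum_{j\in S}K_j^T\frac{K_jw}{\|K_jw\|}+\sum_{j\in J}K_j^T\frac{K_je}{\|K_je\|}+K_I^T\nu_I\Big).$$

Its domain is the manifold on which:

- $\lambda>0$ and $\operatorname{supp}Kw=S$;
- $K_Ie=0$, and $K_je\ne0$ for $j\in J$;
- $\|\nu_j\|=1$ on $B$, and $\|\nu_j\|<1$ on $I\setminus B$.

By Sard's theorem, for almost every $y$ the vector $X^Ty$ is a regular value of each of these finitely many maps.

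Fix such a $y$, a breakpoint with splitting direction $e$, and a fixed-point $s^\circ$. They define a preimage of $X^Ty$, at which $d\Psi$ has rank $p$. The derivatives in $\lambda$ and $w$ have ranks at most $1$ and $\dim M^*$. The derivative in $e$ vanishes on $M^*\oplus\mathbb Re$, so its rank is at most $k-1$. The derivative in $\nu_I$ has image

$$U:=\{K_I^T\xi_I:\xi_j\perp s_j^\circ\text{ for }j\in B\}.$$

Adding ranks gives $p\le\dim\ker K_I+\dim U$. Hence $U=\operatorname{Im}K_I^T$, and all the rank bounds are equalities.

If $e$ satisfies the curvature inequality, the vectors $\xi_J$ with $\xi_j\perp K_je$ for $j\in J$ form a space of dimension at least $k$. For each of them, $K_J^T\xi_J$ is orthogonal to $M^*\oplus\mathbb Re$. Orthogonality to all of $\ker K_I$ imposes only $k-1$ further conditions. So some $\xi_J\ne0$ has $K_J^T\xi_J\in\operatorname{Im}K_I^T=U$. By the definition of $U$, it extends to a slip direction.

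For part (c2), we also record that

$$W(s^\circ)=M^*\oplus\mathbb Re. \tag{16}$$

Indeed, a vector of $W(s^\circ)$ is orthogonal to $U$, so it lies in $\ker K_I$. It is then annihilated by the derivative in $e$, whose rank is exactly $k-1$. The reverse inclusion follows from (6).

*Step 2: preimages of null sets under $T$ are null.* The map $T$ is smooth where no block has norm $\kappa$. At such a point, let $T'(s)\dot s=0$, and use dots for derivatives along $\dot s$.

As $\alpha=1$, we have $\dot f=-\dot s$, and (4) gives $\dot w=0$. Then (3) gives $\dot u=0$ and $K^T\dot s=0$. The equation $\dot u=0$ forces $\dot s_j\in\mathbb Rs_j$ for all $j$. So $T'(s)$ is invertible whenever the vectors $K_j^Ts_j$ are independent.

By (P), their Gram determinant is a nonzero polynomial in $s$. Thus $T$ is a local diffeomorphism on an open set of full measure, which proves the claim.

*Step 3: almost every run reaches a point satisfying (9).* Work with the data $(y,\lambda_0)$. For each fixed-point $s^\circ$, choose $\theta$ and $\epsilon$ as in (a). Let $\mathcal G$ be the union of the resulting open sets (9). Let $\mathcal E$ be the closed, forward invariant set of starts whose runs avoid $\mathcal G$. By (O), every start outside $\mathcal E$ is caught at $\lambda_0$. We show that $\mathcal E$ is null.

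Take a run in $\mathcal E$ with limit $s^\circ$, and put $d_n:=\operatorname{dist}(s^{(n)},\mathrm{Fix})$. Eventually $r(s^{(n)})\ge\theta d_n$. By (5),

$$d_{n+1}^2\le d_n^2-\alpha(2-\alpha)\,r(s^{(n)})^2,\qquad \|s^{(n)}-s^\circ\|\le2d_n.$$

So the run converges geometrically.

Let $\xi$ be a slip direction at $s^\circ$. By Lemma 2.4, $\mathbb B(s^\circ+t\xi,\gamma t)\subseteq\mathcal G$ for some $\gamma>0$ and all small $t$. For large $n$ and $\tilde s\in\mathbb B(s^{(n)}+t\xi,\gamma t/4)$, nonexpansiveness and (8) give

$$\|T^i(\tilde s)-s^{(n+i)}-t\xi\|\le\frac{\gamma t}4+Ct\sum_{l\ge n}\|s^{(l)}-s^\circ\|+Cit^2.$$

Fix $n$ so large that the middle term is at most $\gamma t/4$, and take $i=\lceil t^{-1/2}\rceil$. Both $it^2$ and $\|s^{(n+i)}-s^\circ\|$ are $o(t)$. Hence $T^i(\tilde s)\in\mathcal G$ for all small $t$.

The balls $\mathbb B(s^{(n)}+t\xi,\gamma t/4)$ are therefore disjoint from $\mathcal E$, so $s^{(n)}$ is not a density point of $\mathcal E$. By Lebesgue's density theorem, the points of $\mathcal E$ that are not density points form a null set $\mathcal E_0$. We have shown that $\mathcal E\subseteq\bigcup_nT^{-n}(\mathcal E_0)$, which is null by Step 2.

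Finally, $v\ne0$ for almost every $y$, so the statement about $\lambda_{\max}$ follows from Lemma 2.3.

***Part (c2).*** Let $X_0$ and $X_1$ be the restrictions of $X$ to $\ker K$ and $\operatorname{Im}K^T$. For almost every $(X_0,y)$, the map $X_0$ is injective and $y-X\bar w\ne0$. This vector does not depend on $X_1$, so $v$ is a surjective linear function of $X_1$. Hence, for almost every $(X,y)$, the vector $v$ avoids any given null subset of $\operatorname{Im}K^T$.

At $\lambda_{\max}$, the fixed-points with $w=\bar w$ are the vectors $s^\circ$ with $\rho K^Ts^\circ=v$ and $\max_j\|s_j^\circ\|\le\kappa$. They depend on $(X,y)$ only through $v$. Apply Step 1 of (c1) to the design $\mathrm{Id}$. For almost every $v$, each such $s^\circ$ has a slip direction, and $W(s^\circ)=\ker K\oplus\mathbb Re$ by (16).

The design $X$ is injective on this subspace. Indeed, if $X(a+te)=0$ with $a\in\ker K$, then

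$$0=\langle v,a+te\rangle=t\lambda_{\max}\Omega(Ke),$$

so $t=0$ and $a=0$. For $\lambda\ge\lambda_{\max}$,  $s^\circ$ is a multiplier. Every solution therefore lies in $W(s^\circ)$ and has the fit $X\bar w$, so it equals $\bar w$.

Part (a) now applies at every fixed-point. The open set $\mathcal G$ is nonempty by Lemma 2.4, and its points are caught by (O). If $\alpha<1$, then $\|\Delta T\|\ge(1-\alpha)\|\Delta s\|$, so preimages of null sets are null and Step 3 of (c1) applies. □

## 3 Relation to prior work

### 3.1 Nondegeneracy at the limit

Liang, Fadili and Peyré [6] prove identification for Douglas–Rachford and ADMM on partly smooth problems when the limit is nondegenerate. Interior fixed-points play the same role in the work of Demanet and Zhang on basis pursuit [7], and of Gil Torres, Jacobs and Zhang on isotropic TV compressed sensing [8]. Theorem 1 shows that, for problem (1), this assumption can fail on open sets that no choice of $\rho$ or $\alpha$ removes.

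### 3.2 Generic nondegeneracy

Drusvyatskiy and Lewis [9] show that minimizers of convex problems are nondegenerate under almost all linear perturbations. Vaiter et al. [10] show that the responses at which the model changes form a null set. Our dimension counts follow this tradition. Such results concern the solution, and do not control which multiplier an algorithm selects.

### 3.3 Degenerate limits

Fadili, Malick and Peyré [11] bound the identified structure between two strata. Lu and Yang [12] and Díaz et al. [13] identify the nondegenerate indices without strict complementarity, leaving the others undetermined. For PDHG on linear programs, [14] recently proved identification of the entire partition with no nondegeneracy assumption. Our results rule out an analogous statement for ADMM on isotropic analysis penalties, even for almost all data.

Kang and Yang study second-order drift of ADMM along directions where the first-order update vanishes [15], and slow regions of first-order methods in conic programming [16]. Slip directions are of this kind. What we add is that the slow regime (15) is permanent, survives perturbation to nondegenerate data, and excludes the correct model. Invariant regions of this type are a classical tool in dynamics. Pulling back a null set through the iteration is familiar from [17].

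**Comparison with [3].** We use the fixed-point viewpoint of [3] and its formula for the derivative of soft-thresholding. Theorem 1(c1) there states identification for every convergent run, but its proof needs a nondegenerate limit. Our results show that this hypothesis cannot be dropped.

## 4 An explicit example: the zero start

A statement about almost every start says nothing about the start used in practice. We treat it directly for denoising.

**Theorem 2.** *Consider isotropic TV with $X=\mathrm{Id}$ on an $m\times m$ grid, with $m\ge4$ even, and let $\alpha=1$. For every $\rho,\lambda>0$ there is a nonempty open set of images whose solution is constant, while the run from $s^{(0)}=0$ satisfies*

$$\operatorname{supp}z^{(n)}=J:=\{(m/2,l):l\in[m]\}\qquad\text{for all large }n.$$

*Proof.* Define

$$\phi(i):=-\frac{\cos(\pi(i-\frac12)/m)}{2\sin(\pi/2m)},\qquad \phi_t(i,l):=\phi(i)+t\phi(l).$$

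Then $K^TK\phi_t=\sigma\phi_t$ with $\sigma:=4\sin^2(\pi/2m)$. Set $y_t:=\lambda\sigma\phi_t$ and $\bar u_t:=\kappa K\phi_t$, so that $K^T\bar u_t=h$ and

$$\bar u_t(i,l)=\kappa\big(\sin(\pi i/m),\ t\sin(\pi l/m)\big).$$

The point $s^\circ:=\bar u_0$ is fixed for $y_0$, with empty support and $B(s^\circ)=J$. Take $\theta$ and $\epsilon$ from Theorem 1(a).

Add up circulations around the unit squares between columns $m/2-1$ and $m/2$, with weights $\kappa\sin(\pi l/m)$. This gives $\xi\in\ker K^T$ with $\xi(m/2,l)=(0,\kappa\sin(\pi l/m))$. For small $t>0$, the vector $\bar u_t-t\xi$ equals $(\kappa,0)$ on $J$ and has block norms below $\kappa$ elsewhere. It is thus a fixed-point for $y_t$ with empty support, and it tends to $s^\circ$ as $t\to0$.

The indicator $e$ of $\{i>m/2\}$ satisfies (6). So every fixed-point for $y_t$ equals $(\kappa,0)$ on $J$.

Let $\mu:=1/(1+\rho\sigma)$. As long as $z=0$, the run from zero is $s^{(n)}=(1-\mu^n)\bar u_t$. Since $(1-t^2)\sqrt{1+t^2}\le1$, this formula holds with $z^{(n)}=0$ up to the last $n$ such that $\mu^n\ge t^2$. At that iterate $\mu^n<t^2/\mu$, and

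$$r(s^{(n)})=(1-\mu)\mu^n\|\bar u_t\|=O(t^2),\qquad \operatorname{dist}(s^{(n)},\mathrm{Fix})\ge(1-\mu^n)\kappa t,\qquad \|s^{(n)}-s^\circ\|=O(t).$$

The distance bound comes from the block $(m/2,m/2)$. So (9) holds for small $t$. By (O), it also holds for all images near $y_t$ in the set $\mathcal O$ from part (b2), and these form a nonempty open set.

The corresponding runs miss the model and end up in $\mathbb B(s^\circ,3\epsilon)$, where $z$ vanishes outside $J$. The kernel of $K_{[d]\setminus J}$ is spanned by $e$ and the constants. Hence $e\in M(z^{(n)})$ for large $n$, which forces $z_j^{(n)}\ne0$ for all $j\in J$. □

In particular, under Gaussian noise added to any clean image, the zero start misses the model with positive probability.

## 5 Concluding remarks

For injective designs, generic finite-time identification of the model is decided by a linear-algebraic condition on $K$, independent of the tuning of ADMM. When all blocks have at least two rows, it holds exactly when $K$ is surjective.

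The failure concerns the exact zeros of the iterates. For injective $X$, (4) gives $\|z-z^*\|=O(\sqrt r)$. So the blocks with $\|z_j^{(n)}\|>r(s^{(n)})^{1/3}$ eventually form the true support, in the manner of the identification functions of [18].

The results have limits:

- We do not bound the width of the failure intervals, which depends on the data, on $\rho$ and on the start.
- We do not know whether the zero start is caught for almost every response.
- In part (c), slip directions may use the zero rows of boundary blocks for some data. Theorem 2 does not use them.
- For dependent scalar blocks, as in anisotropic TV, we prove identification of the model subspace and make no claim about the exact support.
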